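# The maximal classes of Motzkin decomposable functions stable under sum and linear change of variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sum of Motzkin decomposable convex functions need not be Motzkin decomposable. We determine all maximal classes of such functions on $\mathbb R^n$ that are closed under addition (when the sum is proper) and under invertible linear changes of variables. For $n\ge3$ there are exactly $2n$ of them, and for $n=2$ there are three. If $n\ge2$ and only finite-valued functions are admitted, or if singular linear mappings are allowed as well, there are exactly two.

**Keywords:** Motzkin decomposition, recession function, sublinear function, polyhedral cone, Legendre-Fenchel conjugate.

## 1 Introduction

A convex set is Motzkin decomposable if it is the sum of a compact convex set and a closed convex cone, and a function is Motzkin decomposable if its epigraph is. These notions were introduced in [1] and developed in [2]. Martínez-Legaz and Thibault [7] characterized such functions through their subdifferentials. They showed that the property survives the addition of an affine function, sums in separate variables, and composition with a linear mapping whose range contains the domain. They also observed that it does not survive general sums: in the plane, the Euclidean norm and the indicator function of a line missing the origin are Motzkin decomposable, but their sum is not.

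Each term of this example belongs to a class on which addition and linear composition cause no difficulty. The norm is sublinear (see [6] for sublinear functions in this context). The indicator function has a polyhedral recession function, and Martínez-Legaz, Noll and Sosa [5, Section 5] proved that Motzkin decomposable sets with polyhedral recession cones are preserved by intersections and affine preimages. This suggests a converse question, which does not seem to have been considered: *what are all the maximal classes of Motzkin decomposable functions within which one can add functions and change variables linearly?*

We answer this question in every dimension. Changes of variables are taken to be invertible, and sums which are identically $+\infty$ are disregarded. For finite-valued functions on $\mathbb R^n$, $n\ge2$, there are exactly two maximal classes. One consists of the Motzkin decomposable functions with polyhedral recession function. The other consists of those which, outside a bounded set, are sublinear up to a constant. For extended real-valued functions further classes appear, and for $n\ge3$ the total number is exactly $2n$.

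Section 2 collects the tools. In Section 3 we state the classification and check that the listed classes are stable and mutually incomparable. Section 4 contains the main argument, which shows that the list is complete. The last section treats finite-valued functions, sets, singular linear mappings and translations.

## 2 Preliminaries

We refer to [10] for standard facts of convex analysis. The closed Euclidean unit ball is $\mathbb B$, the indicator function of a set $S$ is $\delta_S$, and $GL_n$ is the group of linear automorphisms of $\mathbb R^n$. Subspaces are always linear subspaces. We write $\Gamma$ for the set of proper lower semicontinuous (lsc) convex functions $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$. Saying that $f$ is affine on a set includes that it is finite there.

The *recession function* $f^\infty$ of $f\in\Gamma$ is defined by $\operatorname{epi}f^\infty=0^+(\operatorname{epi}f)$. It is the support function of the domain of the conjugate $f^*$. One has $f(x+u)\le f(x)+f^\infty(u)$, and $(f+g)^\infty=f^\infty+g^\infty$ when $f+g$ is proper. We put
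$$\operatorname{lin}f:=\{u:f^\infty(-u)=-f^\infty(u)\},\qquad d(f):=\dim\operatorname{span}(\operatorname{dom}f).$$
Note that $d(f)$ involves the linear span, not the affine hull.

**Definition 1** *A function $f\in\Gamma$ is Motzkin decomposable (M-decomposable) if there is a compact convex set $K$ such that*
$$\operatorname{epi}f=K+\operatorname{epi}f^\infty.\tag{1}$$

It suffices to verify (1) with a bounded set $K$, since $K$ can then be replaced by its closed convex hull.

We need three known results. Part (a) below is in [2] and also follows from [10, Theorem 18.5]. Part (b) is [7, Corollary 6], the closedness following by lower semicontinuity. Part (c) is due to Mirkil [8] and Klee [3].

**Theorem 2** *(a) If $f$ is M-decomposable, the extreme points of $\operatorname{epi}f$ form a bounded set. The converse holds for $f\in\Gamma$ with $\operatorname{lin}f=\{0\}$.*

*(b) If $f$ is M-decomposable, then $f^*$ is Lipschitz on its domain, and this domain is closed.*

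*(c) A closed convex cone in $\mathbb R^m$, $m\ge3$, is polyhedral if its intersection with every three-dimensional subspace is polyhedral.*

For $f\in\Gamma$ and $x\in\operatorname{dom}f$, let
$$L_f(x):=\{v: f\text{ is affine on }[x-\varepsilon v,x+\varepsilon v]\text{ for some }\varepsilon>0\}.$$
This is the projection onto $\mathbb R^n$ of the subspace parallel to the smallest face of $\operatorname{epi}f$ containing $(x,f(x))$. Hence $L_f(x)$ is a subspace, and it is constant along any open segment on which $f$ is affine. It equals $\{0\}$ exactly when $(x,f(x))$ is an extreme point of $\operatorname{epi}f$. A sum of convex functions is affine on a segment only if both terms are. So, for $A\in GL_n$,
$$L_{f+g}(x)=L_f(x)\cap L_g(x),\qquad L_{f\circ A}(x)=A^{-1}L_f(Ax).\tag{2}$$
The points where $f$ fails to be affine in the radial direction form the set
$$Z(f):=\{x\in\operatorname{dom}f:x\notin L_f(x)\},$$
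and (2) gives
$$Z(f+g)=(Z(f)\cup Z(g))\cap\operatorname{dom}(f+g),\qquad Z(f\circ A)=A^{-1}Z(f).\tag{3}$$

**Lemma 3** *Let $f\in\Gamma$ and let $I$ be an interval. Suppose that $u\in L_f(a+tu)$ for every $t\in I$ with $a+tu\in\operatorname{dom}f$. Then $t\mapsto f(a+tu)$ is either affine or identically $+\infty$ on $I$.*

**Proof.** The set where this function is finite is an interval, open in $I$, on which the function is locally affine and hence affine. By lower semicontinuity this set is also closed in $I$. ■

Part (a) of the next lemma is the order cancellation law (see [5, Lemma 2]). It is important that $N$ need not be closed.

**Lemma 4** *(a) If $K\subset\mathbb R^m$ is nonempty and compact, $N\subset\mathbb R^m$ is convex and $b+K\subset K+N$, then $b\in N$.*

*(b) Let $f$ be M-decomposable, with $\operatorname{lin}f=\{0\}$ and $f^\infty$ not polyhedral. Then there are a bounded sequence $(x_j)$ and pairwise distinct unit vectors $u_j$ such that $x_j+\mathbb R_+u_j\subset\operatorname{dom}f$ and $L_f(x_j+tu_j)=\mathbb Ru_j$ for all $t>0$.*

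**Proof.** We use lexicographic separation (see, e.g., [4]): in suitable linear coordinates, a convex set not containing $0$ consists of lexicographically positive vectors. To obtain them, separate the set from $0$ by a hyperplane through $0$, repeat within that hyperplane, and so on. Note also that every nonempty compact set has a lexicographically least element.

(a) If $b\notin N$, choose such coordinates for $N-b$. The least element of $K$ cannot belong to $K+(N-b)$, a contradiction.

(b) The pointed cone $C:=\operatorname{epi}f^\infty$ has infinitely many extreme rays. Each nonvertical one is generated by some $w=(u,f^\infty(u))$ with $\|u\|=1$. Let $\pi$ be the orthogonal projection onto $w^\perp$. If $c,c'\in C$ and $c+c'\in\mathbb Rw$, then $c,c'\in\mathbb Rw$. Hence $\pi(C)\setminus\{0\}$ is convex, and we choose coordinates in which it is lexicographically positive.

With $K$ as in (1), let $\kappa\in K$ be such that $\pi(\kappa)$ is least in $\pi(K)$. Then $\pi(\kappa)$ is least in $\pi(\operatorname{epi}f)$, so it is an extreme point of that set. Therefore $(\kappa+\mathbb Rw)\cap\operatorname{epi}f$ is a nonvertical one-dimensional face of $\operatorname{epi}f$ containing $\kappa+\mathbb R_+w$. Projecting these half-lines onto $\mathbb R^n$ proves (b). ■

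## 3 Maximal stable classes of M-decomposable functions

**Definition 5** *A class $\mathcal F$ of M-decomposable functions on $\mathbb R^n$ is stable if $f\circ A\in\mathcal F$ for all $f\in\mathcal F$ and $A\in GL_n$, and $f+g\in\mathcal F$ for all $f,g\in\mathcal F$ whose sum is proper.*

We start from three classes of M-decomposable functions $f$:

- $\mathcal P$ consists of those for which $f^\infty$ is polyhedral.
- $\mathcal H$ consists of those for which $f=f^\infty+c$ for some $c\in\mathbb R$. These are all the proper lsc sublinear functions, up to constants.
- $\mathcal S$ consists of those for which either $d(f)\le1$, or $f=f^\infty+c$ outside a bounded set for some $c\in\mathbb R$.

The equalities are understood in $\mathbb R\cup\{+\infty\}$. In particular, $\mathcal S$ contains all M-decomposable functions with bounded domain.

A sublinear function $p\in\Gamma$ will be called *$k$-bounded* if it is bounded on $V\cap\mathbb B\cap\operatorname{dom}p$ for every $k$-dimensional subspace $V$. It will be called *$k$-polyhedral* if $p+\delta_V$ is polyhedral for every such $V$. Define
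$$\mathcal C_k:=\{f\in\mathcal S: f^\infty\text{ is }k\text{-bounded, and either }f\in\mathcal H\text{ or }d(f)\le k\}\qquad(1\le k\le n),$$
$$\mathcal D_k:=\{f\in\mathcal C_k: f^\infty\text{ is 2-polyhedral}\}\cup\{f\in\mathcal P:d(f)\le2\}\qquad(2\le k\le n).$$

**Theorem 6** *The classes*
$$\mathcal P,\quad\mathcal C_1,\dots,\mathcal C_n,\quad\mathcal D_2,\dots,\mathcal D_n\tag{4}$$
*are stable, and every stable class on $\mathbb R^n$ is contained in one of them. If $n\ge3$, none of them contains another, so there are exactly $2n$ maximal stable classes. If $n=2$, there are exactly three, namely $\mathcal P=\mathcal D_2$, $\mathcal C_1$ and $\mathcal C_2$. If $n=1$, then $\mathcal P=\mathcal C_1$ is the class of all M-decomposable functions.*

The proof occupies this section and the next. We begin with some properties of $\mathcal S$.

**Lemma 7** *Let $f\in\Gamma$.*

*(a) If $f$ is M-decomposable, then $f\in\mathcal S$ if and only if $Z(f)$ is bounded.*

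*(b) If $Z(f)$ is bounded and $f$ is bounded on bounded subsets of $\operatorname{dom}f$, then $f\in\mathcal S$.*

*(c) If $f$ is M-decomposable and $f^*$ is constant on the boundary of $\operatorname{dom}f^*$, then $f\in\mathcal S$.*

*(d) Suppose that (1) holds, $x\in Z(f)$ and $(x,f(x))\notin K$. Then there is $v\ne0$ such that $f$ is affine on $\{x+tv:t>-1\}$, and this half-line lies in $Z(f)$. In particular, every $f\in\mathcal S$ is bounded on $Z(f)$.*

**Proof.** Put $p:=f^\infty$.

(a) If $f=p+c$ outside a closed ball, that ball contains $Z(f)$. If $d(f)\le1$, then $L_f=\{0\}$ on $Z(f)$, so $Z(f)$ is bounded by Theorem 2(a).

Conversely, suppose that $Z(f)\subset r\mathbb B$. We may assume that $d(f)\ge2$ and that $\Omega:=\operatorname{dom}f\setminus r\mathbb B$ is nonempty. By Lemma 3, for $x\in\Omega$ we have
$$f(tx)=tp(x)+c(x)\quad\text{whenever }t\|x\|>r,$$
where $p(x)$ and $c(x):=f(x)-p(x)$ are finite. We show that $c$ is constant.

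Let $x,x'\in\Omega$ be linearly independent. After multiplying both by a large factor, we have $x_s:=x+s(x'-x)\in\Omega$ for $0\le s\le1$. For $0<s<1$, the restriction of $f$ to the plane $\operatorname{span}\{x,x'\}$ is finite near $x_s$, so it has a subgradient $y_s$ there. On this plane $\langle\cdot,y_s\rangle\le p$, with equality at $x_s$. Thus $f(x_{s'})\ge c(x_s)+\langle x_{s'},y_s\rangle$, and for $0<s,s'<1$,
$$c(x_s)-c(x_{s'})\le\langle x_{s'},y_{s'}-y_s\rangle\le\langle x_{s'}-x_s,y_{s'}-y_s\rangle.$$
By symmetry,
$$|c(x_s)-c(x_{s'})|\le(s'-s)\langle x'-x,y_{s'}-y_s\rangle.$$
Summing this estimate over a subdivision of $[s,s']$ into $m$ equal parts divides its right-hand side by $m$. Hence $c(x_s)$ is constant for $0<s<1$. Since $f$ and $p$ are continuous along segments in their domains, $c(x)=c(x')$. If $x,x'\in\Omega$ are linearly dependent, compare both with $z+tx\in\Omega$, where $z\in\operatorname{dom}f\setminus\mathbb Rx$ and $t$ is large. So $c$ is a constant.

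Finally, let $u\in\operatorname{dom}p$ with $\|u\|>r$, and fix $x\in\Omega$. For small $\varepsilon>0$ we have $x+u/\varepsilon\in\Omega$. Therefore $u+\varepsilon x\in\Omega$ and $f(u+\varepsilon x)\le p(u)+\varepsilon p(x)+c$. Lower semicontinuity gives $u\in\Omega$. Thus $f=p+c$ outside $r\mathbb B$.

(b) Choose $r>0$ with $Z(f)\subset\operatorname{int}(r\mathbb B)$. If $x\in\operatorname{dom}f$ and $\|x\|>r$, Lemma 3 gives $f(x)=f(x_0)+p(x-x_0)$, where $x_0:=rx/\|x\|$. So (1) holds with the bounded set $\{(x,f(x)):x\in r\mathbb B\cap\operatorname{dom}f\}$, and (a) applies.

(c) By Theorem 2(b), $D:=\operatorname{dom}f^*$ is closed and $f^*$ has a Lipschitz constant $r$ on $D$. Let $-c$ be its value on the boundary, and let $\|z\|>r$. For $y\in D$, the function $s\mapsto\langle z,y+sz\rangle-f^*(y+sz)$ increases at rate at least $\|z\|(\|z\|-r)$ as long as $y+sz\in D$. If $z\in0^+D$, it follows that $f(z)=p(z)=+\infty$. Otherwise every half-line $y+\mathbb R_+z$ leaves $D$ at a boundary point. The suprema over $D$ which give $f(z)$ and $p(z)$ can then both be restricted to the boundary, and $f(z)=p(z)+c$.

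(d) Write $(x,f(x))=\kappa+(v,\alpha)$ with $\kappa\in K$ and $0\ne(v,\alpha)\in\operatorname{epi}p$. Then $v\ne0$, since otherwise $\kappa$ would lie below the graph of $f$. The half-line $\kappa+\mathbb R_+(v,\alpha)$ lies in $\operatorname{epi}f$ and has a relative interior point on the graph, so it lies on the graph. The subspace $L_f(x+tv)$ is the same for all $t>-1$. It contains $v$ but not $x$, so it does not contain $x+tv$. The last assertion now follows from (a). ■

For $\mathcal P$, the next proposition is the functional form of the results of [5, Section 5]. We include a short proof.

**Proposition 8** *The classes (4) are stable.*

**Proof.** Invariance under $GL_n$ is clear. Let $h=f+g$ be proper.

Suppose that $f,g\in\mathcal P$, with compact sets $K_f,K_g$ as in (1). For $(\kappa,\kappa')\in K_f\times K_g$, the set
$$\{(x,\alpha,\beta):(x,\alpha)\in\kappa+\operatorname{epi}f^\infty,\ (x,\beta)\in\kappa'+\operatorname{epi}g^\infty\}$$
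is a polyhedron $\{z:Mz\le b\}$, where $M$ is fixed and $b$ ranges over a bounded set. If nonempty, it is the sum of $\{z:Mz\le0\}$ and the convex hull of the least-norm points of its minimal faces. Each minimal face is the solution set of a subsystem $M_Iz=b_I$, so these points lie in a ball independent of $(\kappa,\kappa')$. The mapping $(x,\alpha,\beta)\mapsto(x,\alpha+\beta)$ sends the union of the polyhedra onto $\operatorname{epi}h$, and $\{z:Mz\le0\}$ onto $\operatorname{epi}h^\infty$. Hence $h\in\mathcal P$.

Suppose that $f,g\in\mathcal C_k$. Then $h^\infty$ is $k$-bounded. If $f,g\in\mathcal H$, then $h\in\mathcal H$ and we are done. Otherwise $\operatorname{dom}h$ lies in a $k$-dimensional subspace $V$. The function $f$ is bounded on bounded subsets of $V\cap\operatorname{dom}f$. For $f\in\mathcal H$ this is the definition of $k$-boundedness. For $d(f)\le k$ it follows from (1), because $f^\infty$ is then bounded on bounded subsets of its whole domain. The same applies to $g$. By (3) and Lemma 7(a), (b), we get $h\in\mathcal S$, and hence $h\in\mathcal C_k$.

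For $\mathcal D_k$, only one case remains: $f\in\mathcal C_k$ with $f^\infty$ 2-polyhedral, and $g\in\mathcal P$ with $\operatorname{dom}g$ contained in a two-dimensional subspace $V$. Since $\delta_V\in\mathcal C_k$, the function $f+\delta_V$ is M-decomposable, and therefore belongs to $\mathcal P$. Thus $h=(f+\delta_V)+g\in\mathcal P$ and $d(h)\le2$. ■

**Proposition 9** *If $n\ge3$, none of the classes (4) contains another. If $n=2$, the same is true of $\mathcal P$, $\mathcal C_1$ and $\mathcal C_2$.*

**Proof.** Classes of different types are separated by the following functions.

- The Euclidean norm lies in every $\mathcal C_k$, but neither in $\mathcal P$ nor in any $\mathcal D_k$.
- The indicator function of a line missing the origin lies in $\mathcal P$ and in every $\mathcal D_k$, but in no $\mathcal C_k$.
- For $n\ge3$, the indicator function of a hyperplane missing the origin lies only in $\mathcal P$.
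- For $n\ge3$, the indicator function of the Lorentz cone lies in every $\mathcal D_k$, but not in $\mathcal P$.

Now let $k<l$. The indicator function of the unit ball of an $l$-dimensional subspace lies in $\mathcal C_l\setminus\mathcal C_k$, and in $\mathcal D_l\setminus\mathcal D_k$ if $k\ge2$. To exclude the opposite inclusions, we need a sublinear function which is $k$-bounded but not $(k+1)$-bounded, and which is 2-polyhedral if $k\ge2$. It suffices to construct it on $\mathbb R^{k+1}$ and extend it by $+\infty$. For $k=1$, take the lsc hull of the function $x_1^2/x_2$ defined for $x_2>0$.

For $k\ge2$, let $a(t)$ be the unit vector in the direction of $(1,t,\dots,t^{k-1})$. This analytic curve lies in no affine hyperplane of $\mathbb R^k$, because $\sum_{i<k}t^{2i}$ has simple complex roots and so is not the square of a polynomial. Put $a_j:=a(1/j)$ and
$$p(\xi,\tau):=\sum_{j\ge1}j\max\{0,\ \tau-e^j(\tau-\langle a_j,\xi\rangle)\}\quad\text{if }\|\xi\|\le\tau,$$
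with $p:=+\infty$ elsewhere. Then $p$ is proper, lsc and sublinear, and $p(a_j,1)\ge j$.

If $\|\xi\|\le1$ and the $j$-th term is positive at $(\xi,1)$, then $\|\xi-a_j\|^2<2e^{-j}$. Consider a hyperplane $H=\{(\xi,\tau):\langle b,\xi\rangle=\beta\tau\}$. The analytic function $\langle b,a(t)\rangle-\beta$ is not identically zero, so there is $m$ with $|\langle b,a_j\rangle-\beta|\ge j^{-m}$ for all large $j$. It follows that all but finitely many terms of the series vanish on $H\cap\{\|\xi\|\le\tau\}$.

Thus, on each such $H$, the function $p$ is the sum of a finite polyhedral function and the indicator function of the Lorentz cone. Hence $p$ is $k$-bounded and 2-polyhedral. It is also finite at each $(a_j,1)$, so it is not $(k+1)$-bounded. ■

## 4 Completeness of the list

Call a stable class *saturated* if, together with $f$, it contains every proper function $f+\delta_V$ with $V$ a subspace.

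**Lemma 10** *Every stable class $\mathcal F$ is contained in a saturated stable class.*

**Proof.** The proper functions $h=f+\delta_V$, with $f\in\mathcal F$ and $V$ a subspace, form a class closed under all the required operations. We must show that each such $h$ is M-decomposable.

Let $h':=f+\delta_{V\cap(\operatorname{lin}h)^\perp}$. Then $\operatorname{lin}h'=\{0\}$, and $\operatorname{epi}h$ is the sum of $\operatorname{epi}h'$ and the lineality space of $\operatorname{epi}h$. So we may assume that $\operatorname{lin}h=\{0\}$, and also that $V\ne\{0\}$.

Fix $e\in V\setminus\{0\}$ and a basis $b_1,\dots,b_m$ of $V^\perp$. The automorphisms $A_iz:=z+\langle b_i,z\rangle e$ fix $V$ pointwise. Therefore
$$g:=f+f\circ A_1+\dots+f\circ A_m$$
belongs to $\mathcal F$ and equals $(m+1)h$ on $V$.

Let $(x,h(x))$ be an extreme point of $\operatorname{epi}h$, so that $L_f(x)\cap V=\{0\}$. If $z\in L_g(x)$, then $z$ and all $A_iz$ lie in $L_f(x)$, by (2). Hence $\langle b_i,z\rangle e\in L_f(x)\cap V=\{0\}$ for all $i$. This gives $z\in V$, and so $z=0$. Thus $(x,(m+1)h(x))$ is an extreme point of $\operatorname{epi}g$. Theorem 2(a), applied to $g$ and then to $h$, completes the proof. ■

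The next lemma uses the cancellation law to pass from a function to its recession function, an idea taken from the proof of [5, Theorem 2].

**Lemma 11** *Let $\mathcal F$ be a saturated stable class, $g\in\mathcal F\setminus\mathcal S$ and $p:=g^\infty$. Then $\partial p(u)\ne\emptyset$ for all $u\in\operatorname{dom}p\setminus\{0\}$. Moreover, $p$ is piecewise affine, with finitely many pieces, on every closed segment in $\operatorname{dom}p\setminus\{0\}$.*

**Proof.** By Lemma 7(a), (d), there are linearly independent vectors $x,v$ such that $L_g(x+tv)\cap V=\mathbb Rv$ for all $t\ge0$, where $V:=\operatorname{span}\{x,v\}$.

Fix $u\in\operatorname{dom}p\setminus\{0\}$. Given $z\in\operatorname{dom}g\setminus\mathbb Ru$, choose $A\in GL_n$ with $Az=x$ and $Au=v$. The function $h:=g+(g+\delta_V)\circ A$ belongs to $\mathcal F$, and
$$L_h(z+tu)=L_g(z+tu)\cap\mathbb Ru\quad\text{for }t\ge0.$$
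By Theorem 2(a), this subspace is nonzero for large $t$. So the nonincreasing function $t\mapsto g(z+tu)-tp(u)$ is eventually constant.

Let $\operatorname{epi}g=K+\operatorname{epi}p$ as in (1), and put $N:=\operatorname{epi}p+\mathbb R(u,p(u))$. Then $(z,\alpha)\in K+N$ if and only if $g(z+tu)-tp(u)\le\alpha$ for some $t\in\mathbb R$. By the preceding paragraph,
$$\text{for }z\notin\mathbb Ru,\text{ the set }\{\alpha:(z,\alpha)\in K+N\}\text{ is empty or a closed half-line.}\tag{5}$$

Let $a\notin\mathbb Ru$ be such that $u+sa\in\operatorname{dom}p$ for small $s>0$. The function $\theta(t):=p(a+tu)-tp(u)$ is nonincreasing and eventually finite. Choose $\lambda>0$ so large that $\lambda a+z\notin\mathbb Ru$ for all $(z,\alpha)\in K$. For every $\beta>\inf\theta$ we have $(a,\beta)\in N$, and hence
$$\lambda(a,\beta)+K\subset K+N.$$
By (5), $\inf\theta$ is finite and this inclusion also holds for $\beta=\inf\theta$. Lemma 4(a) gives $(a,\inf\theta)\in N$, which means that $\theta$ is eventually constant.

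Since $p(u+sa)=p(u)+s\theta(1/s)$, the function $s\mapsto p(u+sa)$ is affine on some interval $[0,\varepsilon]$. This is trivially true for $a\in\mathbb Ru$ as well. In particular, the directional derivative $p'(u;\cdot)$ never equals $-\infty$, so $\partial p(u)\ne\emptyset$ by [10, Theorem 23.3]. The assertion about segments follows by compactness. ■

We come to the main step. As in some proofs of Klee's theorem (see [9]), we follow a sequence of extreme directions together with the direction along which it converges.

**Proposition 12** *Let $\mathcal F$ be a saturated stable class and $g\in\mathcal F\setminus\mathcal S$. Then every $f\in\mathcal F$ with $d(f)\le d(g)$ belongs to $\mathcal P$.*

**Proof.** Suppose that $f\notin\mathcal P$. After replacing $f$ by $f+\delta_{(\operatorname{lin}f)^\perp}$ and changing variables, we may assume that $\operatorname{lin}f=\{0\}$ and $\operatorname{dom}f\subset W:=\operatorname{span}(\operatorname{dom}g)$. The members of $\mathcal F$ with domain in $W$ form a saturated stable class on $W$. So we may also assume that $W=\mathbb R^n$. Here $n\ge2$, since $g\notin\mathcal S$. Put $p:=g^\infty$. As $\operatorname{dom}g$ is unbounded, (1) shows that $\operatorname{dom}p\ne\{0\}$.

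Take $x_j,u_j$ from Lemma 4(b), and pass to a subsequence along which $u_j$ converges to a unit vector $u$, with $u_j\neq u$. Divide $u_j$ by $\langle u_j,u\rangle$ and then replace $x_j$ by $x_j-\langle x_j,u\rangle u_j$. Along a further subsequence,
$$u_j=u+\varepsilon_jv_j,\qquad0<\varepsilon_j\to0,\qquad x_j,v_j\in u^\perp,\qquad x_j\to x,\qquad v_j\to v,\qquad\|v\|=1.$$
There is $t_0>0$ such that $x_j+tu_j\in\operatorname{dom}f$ and $L_f(x_j+tu_j)=\mathbb Ru_j$ for all $j$ and all $t>t_0$.

For each $A\in GL_n$ there is $T_A\ge t_0$ such that, for every $j$,
$$t\mapsto g(A(x_j+tu_j))\ \text{ is affine or identically }+\infty\text{ on }]T_A,+\infty[.\tag{6}$$
Indeed, let $z=x_j+tu_j$ with $t>t_0$, and suppose that $Az\in\operatorname{dom}g$ and $Au_j\notin L_g(Az)$. Then $f+g\circ A\in\mathcal F$ and $L_{f+g\circ A}(z)=\{0\}$. Since $t=\langle z,u\rangle$, Theorem 2(a) bounds $t$ independently of $j$. Lemma 3 now gives (6).

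We will deduce from (6) that $g\in\mathcal S$.

*Step 1: $\operatorname{dom}g$ has nonempty interior.* Otherwise its affine hull is a hyperplane $E$ missing the origin. Choose $s_0>0$ such that the hyperplane $H:=x+s_0v+v^\perp$ misses the origin, and choose $u'\in\operatorname{dom}p\setminus\{0\}$. Since $u$ is parallel to $H$ and $u'$ is parallel to $E$, there is $A\in GL_n$ with
$$A(H)=E,\qquad Au=u',\qquad A(x+s_0v)\in\operatorname{ri}(\operatorname{dom}g).$$
For large $j$, the line $x_j+\mathbb Ru_j$ meets $H$ in a single point
$$x_j+t_ju_j=(x_j+s_jv_j)+t_ju,$$
where $s_j\to s_0$ and $t_j=s_j/\varepsilon_j\to+\infty$. The points $A(x_j+s_jv_j)\in E$ eventually belong to $\operatorname{dom}g$, and they remain there after adding $t_ju'$. So the function in (6) is finite at $t_j$ and nowhere else, a contradiction.

*Step 2: for each $u'\in\operatorname{dom}p\setminus\{0\}$, the function $g^*$ is constant on $\partial p(u')$.* Since $\operatorname{dom}g^*$ is closed,
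$$\partial p(u')=\{y\in\operatorname{dom}g^*:\langle u',y\rangle=p(u')\},$$
and this set is nonempty by Lemma 11. The convex functions $g_t(z):=g(z+tu')-tp(u')$ are nonincreasing in $t\ge0$. Let $\gamma$ be the closure of $\inf_tg_t$. From $g_t^*(y)=g^*(y)+t(p(u')-\langle u',y\rangle)$ we obtain
$$\gamma^*=g^*+\delta_{\partial p(u')}.\tag{7}$$
In particular, $\gamma$ is proper. By Step 1, $\Omega:=\operatorname{int}(\operatorname{dom}\gamma)$ is nonempty.

If $z_m\to z$ and $t_m\to+\infty$, then
$$\liminf_m g_{t_m}(z_m)\ge\gamma(z),\quad\text{and}\quad g_{t_m}(z_m)\to\gamma(z)\ \text{ if }z\in\Omega.\tag{8}$$
The inequality holds because $g_t\ge\gamma$ and $\gamma$ is lsc. If $z\in\Omega$, then $z\in\operatorname{int}(\operatorname{dom}g_t)$ for all large $t$. For these $t$ we have $\limsup_mg_{t_m}(z_m)\le g_t(z)$, and $g_t(z)$ decreases to $\gamma(z)$. This proves (8).

Fix $z\in\Omega\setminus\mathbb Ru'$, and choose $B\in GL_n$ with $Bu=u'$ and $Bv=z$. For $m\ge1$, let $A_m\in GL_n$ agree with $B$ on $\mathbb Ru$ and with $B/m$ on $u^\perp$. Choose $j=j(m)\ge m$ with $\varepsilon_jT_{A_m}<1$. Substituting $A=A_m$ and $t=ms/\varepsilon_j$ in (6), we see that
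$$\psi_m(s):=g_{ms/\varepsilon_j}\Big(\frac1mBx_j+sBv_j\Big)$$
is affine or identically $+\infty$ for $s>1/m$.

The points in parentheses tend to $sz$. By (8), $\psi_m(s)\to\gamma(sz)$ for all $s$ near $1$. So the $\psi_m$ are eventually affine, and they converge on $]0,+\infty[$ to an affine function $\psi$. Again by (8), $\gamma(sz)\le\psi(s)$ for all $s>0$, with equality near $1$. Convexity forces equality for all $s>0$. Since $\gamma$ is lsc and convex, $\gamma(0)=\lim_{s\downarrow0}\gamma(sz)$. We have shown that
$$\gamma\text{ is affine on }\mathbb R_+z\text{ for every }z\in\Omega\setminus\mathbb Ru'.\tag{9}$$

Let $y\in\operatorname{dom}\gamma^*$. For $z$ as in (9), the function $s\mapsto\langle sz,y\rangle-\gamma(sz)$ is affine and bounded above on $\mathbb R_+$. Hence $\langle z,y\rangle-\gamma(z)\le-\gamma(0)$. By continuity this holds for all $z\in\Omega$, which gives $\gamma^*(y)\le-\gamma(0)$. The opposite inequality always holds. In view of (7), Step 2 is proved.

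*Step 3: the constant in Step 2 does not depend on $u'$.* If $\operatorname{dom}p$ were contained in the line $\mathbb Ru'$, then by (1) the set $\operatorname{dom}\gamma$ would lie within bounded distance of that line, contrary to (9). So any two points of $\operatorname{dom}p\setminus\{0\}$ can be joined by at most two segments within that set. By Lemma 11, these split into finitely many segments on which $p$ is affine. A subgradient of $p$ at the midpoint of such a segment is a subgradient at both endpoints, so the constants attached to the two endpoints agree. This proves Step 3.

Every boundary point of $\operatorname{dom}g^*$ has a nonzero outer normal $u'$, and so belongs to $\partial p(u')$. Thus $g^*$ is constant on the boundary of its domain. Lemma 7(c) gives $g\in\mathcal S$, a contradiction. ■

The next proposition accounts for the index $k$ in (4).

**Proposition 13** *Let $\mathcal F$ be a stable class and $f,g\in\mathcal F\cap\mathcal S$, with $g\notin\mathcal H$. Then $f^\infty$ is $d(g)$-bounded.*

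**Proof.** The assertion is trivial if $d(f)\le1$ or $d(g)\le1$. So we may assume that $f=f^\infty+c$ and $g=g^\infty+c'$ outside some ball $r\mathbb B$. Let $W:=\operatorname{span}(\operatorname{dom}g)$.

We claim that there is a nonempty open subset $U$ of $W$ such that, for each $z\in U$, some point $tz$ with $t\ge1$ belongs to $Z(g)$. If the affine hull of $\operatorname{dom}g$ misses the origin, then $Z(g)=\operatorname{dom}g$, and we take
$$U:=\{sz:0<s<1,\ z\in\operatorname{ri}(\operatorname{dom}g)\}.$$
Otherwise $\operatorname{dom}g$ has nonempty interior in $W$. If the claim failed, the points $z\ne0$ such that $tz\notin Z(g)$ for all $t\ge1$ would be dense in $W$. At each of them, Lemma 3 gives $g(z)=g^\infty(z)+c'$. The domains of the lsc convex functions $g$ and $g^\infty+c'$ would then have the same nonempty interior in $W$. The two functions would agree there, hence everywhere, contrary to $g\notin\mathcal H$.

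Let $V$ be a subspace of dimension $d(g)$, and let $\Sigma:=\{z\in V:\|z\|=r+1\}$. Given $e\in\Sigma$, choose $A\in GL_n$ with $A(V)=W$ and $Ae\in U$, and put $h:=f+g\circ A$. Consider any $z\in\Sigma\cap\operatorname{dom}f^\infty$ with $Az\in U$. For some $t\ge1$ we have $tz\in Z(g\circ A)\cap\operatorname{dom}f$. So $h$ is proper, $h\in\mathcal F$, and $tz\in Z(h)$.

By (3) and Lemma 7(a), (d), the set $Z(h)$ is bounded and $h$ is bounded on it. Since $g\circ A$ is bounded below on bounded sets, $f$ has an upper bound $M$ on $Z(h)$. From $tf^\infty(z)+c=f(tz)\le M$ we get $f^\infty(z)\le\max\{M-c,0\}$.

Thus $f^\infty$ is bounded above on $\Sigma\cap\operatorname{dom}f^\infty$ near every point of the compact set $\Sigma$. Being positively homogeneous and minorized by a linear function, it is bounded on $V\cap\mathbb B\cap\operatorname{dom}f^\infty$. ■

**Proof of Theorem 6.** The equalities stated for $n\le2$ follow from the definitions. By Propositions 8 and 9 and Lemma 10, it remains to show that a saturated stable class $\mathcal F$ is contained in one of the classes (4). Let $k$ be the largest of $1$ and the numbers $d(g)$ for $g\in\mathcal F\setminus\mathcal H$.

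If $\mathcal F\subset\mathcal S$, Proposition 13 gives $\mathcal F\subset\mathcal C_k$.

Suppose now that there is $g\in\mathcal F\setminus\mathcal S$. Every such $g$ has $d(g)\ge2$, and belongs to $\mathcal P$ by Proposition 12 applied with $f=g$.

Moreover, $f^\infty$ is $d(g)$-polyhedral for every $f\in\mathcal F\cap\mathcal S$. This is clear if $d(f)\le1$. Otherwise, let $V$ be a subspace of dimension $d(g)$. If $V\cap\operatorname{dom}f^\infty=\{0\}$, then $f^\infty+\delta_V=\delta_{\{0\}}$. If not, $f+\delta_V$ is proper, because $f=f^\infty+c$ outside a bounded set. Proposition 12 then shows that its recession function $f^\infty+\delta_V$ is polyhedral.

Assume that some $g\in\mathcal F\setminus\mathcal S$ has $d(g)\ge3$. Every three-dimensional subspace of $\mathbb R^{n+1}$ lies in some $V\times\mathbb R$ with $\dim V=d(g)$. By Theorem 2(c), $\operatorname{epi}f^\infty$ is polyhedral for all $f\in\mathcal F\cap\mathcal S$. Hence $\mathcal F\subset\mathcal P$.

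In the remaining case, all $g\in\mathcal F\setminus\mathcal S$ satisfy $g\in\mathcal P$ and $d(g)=2$, and so $k\ge2$. For $f\in\mathcal F\cap\mathcal S$, the function $f^\infty$ is 2-polyhedral, hence 2-bounded. If $k\ge3$, then $k=d(g)$ for some $g\in(\mathcal F\cap\mathcal S)\setminus\mathcal H$, so $f^\infty$ is $k$-bounded by Proposition 13. Hence $\mathcal F\subset\mathcal D_k$. ■

## 5 Finite-valued functions, sets and other compositions

By [7, Corollary 8], a finite-valued convex function is M-decomposable exactly when its conjugate is Lipschitz on its domain. The classification takes a simple form in these terms.

**Corollary 14** *Let $n\ge2$. Every stable class of finite-valued functions is contained in one of the following two stable classes, neither of which contains the other:*

*(a) the finite-valued convex functions $f$ such that $f^*$ is Lipschitz on its domain and this domain is a polytope;*

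*(b) the finite-valued convex functions $f$ such that $f^*$ is Lipschitz on its domain and constant on the boundary of this domain.*

*These are the finite-valued members of $\mathcal P$ and of $\mathcal S$, respectively.*

**Proof.** Let $f$ be finite-valued and M-decomposable. By (1), the convex cone $\operatorname{dom}f^\infty$ is all of $\mathbb R^n$, so $\operatorname{dom}f^*$ is compact. Thus $f\in\mathcal P$ if and only if $\operatorname{dom}f^*$ is a polytope.

Functions as in (b) belong to $\mathcal S$ by Lemma 7(c). Conversely, let $f=f^\infty+c$ outside a bounded set, and let $y$ be a boundary point of $\operatorname{dom}f^*$ with outer normal $u\ne0$. For large $t$ we have $y\in\partial f^\infty(tu)=\partial f(tu)$, which gives $f^*(y)=-c$.

The finite-valued members of $\mathcal S$ are exactly those of $\mathcal C_n$, so they form a stable class. The finite-valued members of $\mathcal D_k$ lie in $\mathcal S$ if $n\ge3$, and in $\mathcal P$ if $n=2$. Theorem 6 now gives the first assertion. The functions $\|x\|$ and $\max\{x_1,1\}$ show that neither class contains the other. ■

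**Corollary 15** *Let $n\ge3$. Consider families of M-decomposable subsets of $\mathbb R^n$ which are closed under nonempty finite intersections and under linear automorphisms. Every such family is contained in a maximal one, and there are exactly two maximal ones:*

*(a) the M-decomposable sets with polyhedral recession cone;*

*(b) the M-decomposable sets which either coincide with their recession cone outside a bounded set, or lie in a two-dimensional subspace.*

**Proof.** Such families correspond to stable classes of indicator functions. The indicator function of a closed convex cone is $n$-bounded and 2-polyhedral. So an indicator function belonging to some $\mathcal C_k$ or $\mathcal D_k$ belongs to $\mathcal D_n$. The indicator functions in $\mathcal P$ and in $\mathcal D_n$ are those of the sets in (a) and (b), respectively. A hyperplane missing the origin and the Lorentz cone show that neither family contains the other. ■

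Finally, we enlarge the set of admissible changes of variables. Part (a) below says that the two classes represented in the example from [7] are the only maximal ones on which both addition and arbitrary linear composition are available.

**Corollary 16** *Let $n\ge2$ and let $\mathcal F$ be a stable class.*

*(a) Suppose that $\mathcal F$ contains every proper function $f\circ A$ with $f\in\mathcal F$ and $A:\mathbb R^n\to\mathbb R^n$ linear. Then $\mathcal F\subset\mathcal P$ or $\mathcal F\subset\mathcal H$. Both $\mathcal P$ and $\mathcal H$ are stable classes with this property.*

*(b) If $\mathcal F$ is invariant under translations of the variable, then $\mathcal F\subset\mathcal P$. Thus $\mathcal P$ is the greatest translation invariant stable class.*

**Proof.** (a) The assertion about $\mathcal H$ is clear. Let $f\in\mathcal P$ with $f\circ A$ proper. Then $f+\delta_{A(\mathbb R^n)}\in\mathcal P$. By [7, Proposition 12(b)], composition with $A$ preserves the M-decomposability of functions whose domain lies in $A(\mathbb R^n)$. So $f\circ A$ is M-decomposable, and its recession function $f^\infty\circ A$ is polyhedral.

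Suppose that $\mathcal F\not\subset\mathcal P$. By Theorem 6, every $h\in\mathcal F$ with $d(h)=n$ belongs to $\mathcal S$. Let $g\in\mathcal F$ and suppose that $x\in Z(g)$. If $A$ is the orthogonal projection onto $\mathbb Rx$, then $Z(g\circ A)$ contains the hyperplane $x+x^\perp$. So $d(g\circ A)=n$ and $g\circ A\notin\mathcal S$, a contradiction. Hence $Z(g)=\emptyset$. By Lemma 3 and lower semicontinuity, $g$ is affine on $\mathbb R_+x$ for every $x\in\operatorname{dom}g$. Thus $g-g(0)$ is sublinear, that is, $g\in\mathcal H$.

(b) Suppose that $f\in\mathcal F\setminus\mathcal P$. By Theorem 6, all translates of $f$ belong to $\mathcal S$. So, for each $a$, we have $x-a\in L_f(x)$ for all $x\in\operatorname{dom}f$ of sufficiently large norm. Taking for $a$ the origin and the vectors of a basis gives $L_f(x)=\mathbb R^n$ for all such $x$.

Since $f\in\mathcal S\setminus\mathcal P$, we have $f=f^\infty+c$ outside a bounded set. Hence $L_{f^\infty}(x)=\mathbb R^n$ for all $x$ in the nonempty set $\operatorname{dom}f^\infty\setminus\{0\}$. Fix such an $x$. Then $f^\infty$ is affine near $x$ and, by Lemma 3, on every line through $x$ which misses the origin. So $f^\infty$ is linear, contrary to $f\notin\mathcal P$. ■
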